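\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand\spn[1]{{\left\|#1\right\|_{sp}}}
\newcommand\Exp{\mathbb{E}}
\def\G{{\cal G}}

\title{On Replaying the Policies Generated by \\ Approximate Policy Iteration Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study what can be gained by combining the successive greedy policies of an approximate dynamic programming algorithm, in a $\gamma$-discounted Markov Decision Process with horizon $H=\frac{1}{1-\gamma}$ and errors of span at most $\epsilon$. For Value Iteration, Scherrer showed that looping over these policies in reverse order lowers the asymptotic loss from $\gamma H^2\epsilon$ to $\gamma H\epsilon$. Policy Iteration, Modified Policy Iteration and $\lambda$-Policy Iteration have the same guarantee $\gamma H^2\epsilon$ for their last policy, so one might expect the same gain. We show that the loop \emph{costs} them a factor $H$: its worst-case loss is of order $H^3\epsilon$ for every period $m\ge3$, and we give the exact constant for the loop over all policies. We then determine exactly the smallest asymptotic loss that any use of the run can guarantee. It is reached by a loop that holds each policy for as long as it was evaluated. It equals $\gamma H(1+\lambda\gamma^2H)\epsilon$ for $\lambda$-Policy Iteration, and grows like $(1-\frac1\ell)H^2\epsilon$ for Modified Policy Iteration with $\ell\ge2$ steps. Value Iteration is the only member of the family for which it is linear in $H$.
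\end{abstract}

\vspace{1cm}
Fix a Markov Decision Process (MDP) with a finite or countable state space, finitely many actions in each state, bounded rewards, discount factor $\gamma\in(0,1)$ and optimal value $v_*$. Write $H=\frac1{1-\gamma}$. Let $T_\pi v=r_\pi+\gamma P_\pi v$ be the Bellman operator of a policy $\pi$, $T$ the optimality operator, and $\G v$ the set of greedy policies for $v$. Given the law of a random variable $N\in\{1,2,\dots,\infty\}$, \emph{optimistic policy iteration}~\cite{thiery} starts from a bounded $v_0$ and iterates\footnote{As in \cite{scherrer12}, a run may use any greedy policy and any errors within the stated bound. The upper bounds hold for all such choices, and the examples make particular ones.}
\begin{align*}
&\pi_{j+1}\in\G v_j,\\
&v_{j+1}=M_{\pi_{j+1}}v_j+\epsilon_{j+1},
\qquad\text{where } M_\pi v=\Exp\left[T_\pi^Nv\right]\text{ and }T_\pi^\infty v=v_\pi .
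\end{align*}
This is Value Iteration for $N=1$, Modified Policy Iteration for $N=\ell\ge2$, Policy Iteration for $N=\infty$, and $\lambda$-Policy Iteration for $\Pr(N=n)=(1-\lambda)\lambda^{n-1}$. We assume that\footnote{The span seminorm is $\spn{f}=\sup f-\inf f$. If the errors are bounded by $\epsilon$ in max-norm, replace $\epsilon$ by $2\epsilon$ throughout.} $\spn{\epsilon_j}\le\epsilon$ for all $j$, and write $\Delta=\spn{v_*-v_0}$. The \emph{loss} of a policy $\sigma$ is $\|v_*-v_\sigma\|_\infty$. The usual guarantee for the last policy does not involve $N$ at all.

\begin{theorem}
\label{last}
Let $E_j=\gamma^j\Delta+\frac{1-\gamma^j}{1-\gamma}\epsilon$. For every law of $N$, the loss of $\pi_k$ is at most $\gamma HE_{k-1}$, which tends to $\gamma H^2\epsilon$.
\end{theorem}

Up to the choice of norm and the form of the transient term, this result is known~\cite{ndp,thiery,lpi,ampi}; we recover it below. For Value Iteration, Scherrer~\cite{scherrer12} found that one can do much better without touching the algorithm. The periodic policy
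\[
\pi_{k,m}=\pi_k~\pi_{k-1}~\cdots~\pi_{k-m+1}~\pi_k~\pi_{k-1}~\cdots
\]
has loss at most $\frac{\gamma E_{k-1}}{1-\gamma^m}$, and for $m=k\to\infty$ this tends to $\gamma H\epsilon$. Since Theorem~\ref{last} treats all the schemes alike, two questions arise. Does this loop also help when $N\neq1$? If it does not, is there some other way to extract a good policy from the run?

The answers depend on $N$ only through
\[
\beta=\Exp\left[\gamma^N\right]\qquad\text{and}\qquad\theta=\Pr(N\ge2).
\]
We will show that the best asymptotic loss that can be guaranteed from the run, and the worst-case asymptotic loss of $\pi_{k,k}$, are respectively
\begin{equation}
L=\gamma H\left(H-\frac{\gamma}{1-\beta}\right)\epsilon
\qquad\text{and}\qquad
L_{\rm loop}=\frac{1+\gamma\theta H}{1+\gamma\theta}\,L .
\label{defL}
\end{equation}
Table~\ref{tab} lists the main cases. As $\gamma\to1$ we have $(1-\beta)H=\Exp[1+\gamma+\dots+\gamma^{N-1}]\to\Exp N$. Hence, for every fixed scheme other than Value Iteration,
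\[
L\sim\left(1-\frac1{\Exp N}\right)H^2\epsilon
\qquad\text{and}\qquad
L_{\rm loop}\sim\frac{\theta}{1+\theta}\left(1-\frac1{\Exp N}\right)H^3\epsilon .
\]

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{l|c|c|c}
Scheme & Last policy & Loop $\pi_{k,k}$ & Best use of the run\\
\hline
Value Iteration & $\gamma H^2$ & $\gamma H$ & $\gamma H$\\
$\lambda$-Policy Iteration & $\gamma H^2$ & $\gamma H(1+\lambda\gamma^2H)\frac{1+\lambda\gamma H}{1+\lambda\gamma}$ & $\gamma H(1+\lambda\gamma^2H)$\\
Modified Policy Iteration & $\gamma H^2$ & $\frac{\gamma H^2}{1+\gamma}\left(H-\frac{\gamma}{1-\gamma^\ell}\right)$ & $\gamma H\left(H-\frac{\gamma}{1-\gamma^\ell}\right)$\\
Policy Iteration & $\gamma H^2$ & $\frac{\gamma H^2}{1+\gamma}(H-\gamma)$ & $\gamma H(H-\gamma)$
\end{tabular}
\end{center}
\caption{\label{tab}Exact worst-case asymptotic losses, in units of $\epsilon$.}
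\end{table}

We begin with some notation and a bound on the values. Define
\[
F_j=\beta^j\Delta+\frac{1-\beta^j}{1-\beta}\epsilon,\qquad
D_j=H(E_j-\gamma F_j),\qquad
c=\Exp\sum_{n=1}^{N-1}\gamma^n=(\gamma-\beta)H,
\]
and let $E$, $F$, $D$ be the limits of $E_j$, $F_j$, $D_j$. Note that $L=\gamma D$ and $D_0=\Delta$. From $E_{j+1}=\gamma E_j+\epsilon$ and $F_{j+1}=\beta F_j+\epsilon$ we get
\begin{equation}
D_{j+1}=\gamma D_j+c\gamma F_j+\epsilon,
\qquad\text{and in the limit}\qquad c\gamma F=(1-\gamma)D-\epsilon.
\label{rec}
\end{equation}
Since $T_\pi^nv-T_\pi^{n+1}v=(\gamma P_\pi)^n(v-T_\pi v)$, we also have
\begin{equation}
M_\pi v=T_\pi v-\Exp\sum_{n=1}^{N-1}(\gamma P_\pi)^n(v-T_\pi v).
\label{ident}
\end{equation}
For a constant $\kappa$, $\G(v+\kappa)=\G v$ and $M_\pi(v+\kappa)=M_\pi v+\beta\kappa$. We can therefore shift each $v_j$ by a constant, keeping the same policies, so that
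\begin{equation}
0\le v_*-v_0\le\Delta\qquad\text{and}\qquad-\epsilon\le\epsilon_j\le0\quad\text{for all }j.
\label{norm}
\end{equation}
We assume \eqref{norm} from now on. Inequalities between functions are componentwise.

\begin{lemma}
\label{values}
For all $j\ge0$, we have $0\le v_*-v_j\le D_j$ and $v_j-Tv_j\le\gamma F_j$. For $j\ge1$, we also have $v_j-T_{\pi_j}v_j\le\gamma F_j$.
\end{lemma}
\begin{proof}
The case $j=0$ follows from \eqref{norm}, since $v_0\le v_*$ and $Tv_0\ge v_*-\gamma\Delta$. Assume the claim for $j$, and write $\pi=\pi_{j+1}$ and $u=M_\pi v_j$. As $T_\pi$ is affine and $T_\pi v_j=Tv_j$, we have $u-T_\pi u=\Exp[(\gamma P_\pi)^N](v_j-Tv_j)\le\beta\gamma F_j$. Thus
\[
v_{j+1}-Tv_{j+1}\le v_{j+1}-T_\pi v_{j+1}=u-T_\pi u+\epsilon_{j+1}-\gamma P_\pi\epsilon_{j+1}\le\beta\gamma F_j+\gamma\epsilon=\gamma F_{j+1}.
\]
Next, $v_{j+1}\le M_\pi v_*\le v_*$. Finally, \eqref{ident} and \eqref{rec} give
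\[
v_{j+1}\ge Tv_j-c\gamma F_j-\epsilon\ge v_*-\gamma D_j-c\gamma F_j-\epsilon=v_*-D_{j+1}.\qedhere
\]
\end{proof}

By the lemma, $T_\pi v_{k-1}\ge v_{k-1}-\gamma F_{k-1}$ for $\pi=\pi_k$ and, when $k\ge2$, for $\pi=\pi_{k-1}$. A sequence of these two policies that starts with $\pi_k$ therefore has value at least
\[
Tv_{k-1}-\gamma^2HF_{k-1}\ge v_*-\gamma D_{k-1}-\gamma^2HF_{k-1}=v_*-\gamma HE_{k-1}.
\]
This proves Theorem~\ref{last}, and shows that its bound also holds for the loop $\pi_{k,2}$ of period two. For a general period we have the following.

\begin{theorem}
\label{loop}
Let $a_0=1$ and $a_{t+1}=\theta(1-a_t)$. For all $1\le m\le k$,
\[
\|v_*-v_{\pi_{k,m}}\|_\infty\le\frac{\gamma}{1-\gamma^m}\sum_{t=0}^{m-1}\gamma^ta_tD_{k-1-t}.
\]
In particular, the asymptotic loss of $\pi_{k,m}$ is at most $HL$ for every $m$, and that of $\pi_{k,k}$ is at most $L_{\rm loop}$.
\end{theorem}

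For Value Iteration, $D_j=E_j$ and $a_t=0$ for $t\ge1$, so only the first term remains and we obtain the bound of \cite{scherrer12}. For any other scheme, the $a_t$ have the positive long-run average $\frac\theta{1+\theta}$, so the loop is charged all along its period.

\begin{proof}[Proof of Theorem~\ref{loop}]
Let $\delta_j=v_*-v_j\ge0$ and $A_j=v_*-T_{\pi_j}v_*$. The greedy step gives
\begin{equation}
A_j+\gamma P_{\pi_j}\delta_{j-1}=Tv_*-Tv_{j-1}\le\gamma D_{j-1}.
\label{greedy}
\end{equation}
For $n\ge2$ we have $T_{\pi_j}^nv_{j-1}\le T_{\pi_j}v_*$. The evaluation step thus gives $v_j\le(1-\theta)T_{\pi_j}v_{j-1}+\theta T_{\pi_j}v_*$, that is,
\begin{equation}
A_j+(1-\theta)\gamma P_{\pi_j}\delta_{j-1}\le\delta_j.
\label{eval}
\end{equation}
Take $j=k-t$, and add \eqref{greedy} and \eqref{eval} with the weights $a_t$ and $1-a_t$, which lie in $[0,1]$. Since $a_t+(1-a_t)(1-\theta)=1-a_{t+1}$, we get
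\[
A_{k-t}\le a_t\gamma D_{k-1-t}+(1-a_t)\delta_{k-t}-(1-a_{t+1})\gamma P_{\pi_{k-t}}\delta_{k-t-1}.
\]
Multiply by $\Gamma_t=\gamma^tP_{\pi_k}\cdots P_{\pi_{k-t+1}}$ (with $\Gamma_0=I$) and sum over $t<m$. The terms in $\delta$ telescope; the first is zero because $a_0=1$, and the last is nonpositive. With $U=T_{\pi_k}\cdots T_{\pi_{k-m+1}}$, this yields
\[
v_*-Uv_*=\sum_{t=0}^{m-1}\Gamma_tA_{k-t}\le\gamma\sum_{t=0}^{m-1}\gamma^ta_tD_{k-1-t}.
\]
The operator $U$ is monotone, satisfies $U(v+\kappa)=Uv+\gamma^m\kappa$, and has fixed point $v_{\pi_{k,m}}$. Iterating the last inequality proves the bound.

The estimate $HL$ follows from $a_t\le1$. For $m=k\to\infty$, the bound tends to $LS$ by dominated convergence, where $S=\sum_{t\ge0}\gamma^ta_t$. The recursion for $a_t$ gives $S=1+\gamma\theta(H-S)$, so $S=\frac{1+\gamma\theta H}{1+\gamma\theta}$.
\end{proof}

The next proposition shows that the cubic growth is real. The constant $L_{\rm loop}$ is exact, and the order $H^3\epsilon$ is reached for every period from three on.

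\begin{proposition}
\label{tight}
For every law of $N$, every $\gamma$ and every $\epsilon>0$, there exist a deterministic MDP with at most two actions per state, a run started from $v_0=v_*$, and an integer $k_0$ such that:
\begin{enumerate}
\item[(a)] the loss of $\pi_k$ equals the bound of Theorem~\ref{last} for all $k$;
\item[(b)] the loss of $\pi_{k,k}$ tends to $L_{\rm loop}$;
\item[(c)] for all $m\ge3$ and $k\ge m+k_0$, the loss of $\pi_{k,m}$ is at least $\frac{\gamma^5}{5}(1+\gamma\theta H)L$.
\end{enumerate}
The state space is countable, but for given $k$ and $m$ only $O(k)$ states are needed.
\end{proposition}

The example consists of a chain and of paths that offer exits to it. At iteration $j$, one exit looks bad, and $\pi_j$ pays a large price to skip it because it intends to take the next one. The multi-step evaluation of $\pi_j$ confirms that this plan works. The loop, however, has switched to $\pi_{j-1}$ by the time it reaches the next exit, and that is precisely the exit which $\pi_{j-1}$ skips.

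\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[->,>=stealth,font=\small,st/.style={circle,draw,minimum size=8mm}]
\node[st] (y0) at (0,0) {$y_0$};
\node[st] (y1) at (2.4,0) {$y_1$};
\node[st] (y2) at (4.8,0) {$y_2$};
\node[st] (y3) at (7.2,0) {$y_3$};
\node (yy) at (9.2,0) {$\cdots$};
\node[st] (x1) at (0,-1.6) {$x_1$};
\node[st] (x2) at (2.4,-1.6) {$x_2$};
\node[st] (x3) at (4.8,-1.6) {$x_3$};
\node[st] (x4) at (7.2,-1.6) {$x_4$};
\node (xx) at (9.2,-1.6) {$\cdots$};
\path (y0) edge[loop above] (y0)
 (y1) edge[loop above] node {$-\gamma E_0$} (y1)
 (y2) edge[loop above] node {$-\gamma E_1$} (y2)
 (y3) edge[loop above] node {$-\gamma E_2$} (y3)
 (y1) edge (y0) (y2) edge (y1) (y3) edge (y2) (yy) edge (y3)
 (x1) edge (y0) (x2) edge (y1) (x3) edge (y2) (x4) edge (y3)
 (x2) edge node[below] {$-g_2$} (x1)
 (x3) edge node[below] {$-g_3$} (x2)
 (x4) edge node[below] {$-g_4$} (x3)
 (xx) edge (x4);
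\end{tikzpicture}
\end{center}
\caption{\label{fig}The chain and the path used for parts (a) and (b). Unlabelled transitions have reward $0$.}
\end{figure}

\begin{proof}
All rewards will be nonpositive, and every state will have a path of zero rewards to an absorbing state $y_0$ with reward $0$. Hence $v_*=0$. We take $v_0=0$, so that $\Delta=0$, all the $v_j$ are nonpositive, and $E_j$, $F_j$, $D_j$ are nondecreasing and start from $0$. By the \emph{score} of an action for $v$ we mean its reward plus $\gamma$ times the value of $v$ at the next state. An action with score $0$ for $v_j$ is necessarily greedy.

\medskip
(a) In each state $y_l$, $l\ge1$, one can \emph{move} to $y_{l-1}$ with reward $0$ or \emph{stay} with reward $-\gamma E_{l-1}$ (Figure~\ref{fig}). The error $\epsilon_j$ is $-\epsilon$ at $y_j$ and $0$ at all other states, including those added later. Write $\partial_lw=w(y_{l+1})-w(y_l)$. We show by induction that $\pi_j$ can be chosen to stay at $y_j$ and move at every other $y_l$, and that
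\begin{equation}
v_j(y_l)=0\ \ (l<j),\qquad v_j(y_j)=-D_j,\qquad \partial_jv_j=E_j,\qquad \partial_lv_j\le E_j\ \ (l>j).
\label{chain}
\end{equation}
This is clear for $j=0$; assume it for $j$. At $y_l$, the score of staying minus that of moving is $\gamma(\partial_{l-1}v_j-E_{l-1})$. It is zero for $l=j+1$ and nonpositive otherwise, so the announced policy $\pi=\pi_{j+1}$ is greedy.

From $y_l$ with $l\le j$, the policy $\pi$ collects zero rewards and goes to states where $v_j=0$. Thus $v_{j+1}(y_l)=0$. The state $y_{j+1}$ is absorbing under $\pi$. There, $T_\pi v_j=-\gamma D_j$ and $v_j-T_\pi v_j=E_j-(1-\gamma)D_j=\gamma F_j$. By \eqref{ident} and \eqref{rec},
\[
v_{j+1}(y_{j+1})=-\gamma D_j-c\gamma F_j-\epsilon=-D_{j+1}.
\]
Finally, for any $w$ we have $\partial_{j+1}T_\pi w=\gamma E_j$, and $\partial_lT_\pi w=\gamma\partial_{l-1}w$ for $l>j+1$. So for all $n\ge1$ and $l\ge j+1$ we have $\partial_lT_\pi^nv_j\le\gamma E_j$, with equality for $l=j+1$. Averaging over $n$ and adding the error gives the last two relations of \eqref{chain} for $j+1$.

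The policy $\pi_k$ stays at $y_k$ forever and loses $\gamma HE_{k-1}$, which proves (a). The states that we now add cannot be reached from the chain, so \eqref{chain} remains true.

\medskip
(b) Define $w_0=0$ and, for $i\ge1$,
\[
g_i=\gamma(D_{i-1}-w_{i-1}),\qquad w_i=(1-\theta)\gamma D_{i-1}+\theta g_i .
\]
By induction, $0\le g_i\le\gamma D_{i-1}$ and $0\le w_i\le D_i$. Add states $x_1,x_2,\dots$, and set $x_0=y_0$. In $x_i$, one can \emph{exit} to $y_{i-1}$ with reward $0$, or \emph{go on} to $x_{i-1}$ with reward $-g_i$.

For $1\le i<j$, exiting at $x_i$ has score $0$ for $v_{j-1}$, and we let $\pi_j$ exit there. For $i>j$ we take any greedy action. We claim that $\pi_j$ can go on at $x_j$, and that $v_j(x_j)=-w_j$. We have $v_0(x_0)=-w_0$. If $v_{j-1}(x_{j-1})=-w_{j-1}$, both actions at $x_j$ have score $-\gamma D_{j-1}$, so going on is greedy. After paying $g_j$, the policy $\pi_j$ collects zero rewards, and from the second step on it is in the part of the chain where $v_{j-1}=0$. Hence $T_{\pi_j}^nv_{j-1}(x_j)$ equals $-\gamma D_{j-1}$ for $n=1$ and $-g_j$ for $n\ge2$. This gives $v_j(x_j)=-w_j$.

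Started from $x_k$, the loop $\pi_{k,k}$ goes on $k$ times, and loses $\sum_{t<k}\gamma^tg_{k-t}$. Since $w_i=\gamma D_{i-1}-\gamma\theta w_{i-1}$ and $\gamma\theta<1$, we have $w_i\to\frac{\gamma D}{1+\gamma\theta}$, and so $g_i\to\frac{1-\gamma+\gamma\theta}{1+\gamma\theta}L$. The loss at $x_k$ tends to $H$ times this limit, which is $L_{\rm loop}$. Together with Theorem~\ref{loop}, this proves (b).

\medskip
(c) Choose $k_0$ such that $D_j\ge D-\epsilon$ for $j\ge k_0$, and set
\[
p=(1-\theta)\gamma^2D,\qquad g=\gamma^2D-\gamma p=(1-\gamma+\gamma\theta)\gamma^2D,\qquad d=c\gamma F=(1-\gamma)D-\epsilon .
\]
For each pair $(k,m)$ with $m\ge3$ and $k\ge m+k_0$, add a separate cycle $z_0,\dots,z_{m-1}$, in which \emph{going on} leads from $z_t$ to $z_{(t+1)\bmod m}$. Cut the list $z_0,\dots,z_{m-1}$ into consecutive blocks of three, four or five states.
\begin{itemize}
\item In the first state of a block, going on is free, and one can also exit to $y_0$ with reward $-p$.
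\item In the inner states of a block, going on is free and is the only action.
\item In the last state $z_t$ of a block, going on has reward $-g$, and one can exit to $y_{k-t-1}$ for free.
\end{itemize}
We show that, for every $t$, $\pi_{k-t}$ can be chosen to go on at $z_t$. Greedy choices that we do not specify are arbitrary. There is no error on the cycle, so Lemma~\ref{values} and \eqref{ident} give $v_j\ge Tv_{j-1}-d$ there, whatever these choices are. In particular, $v_j\ge-p-d$ at the first state of each block, for all $j$.

Let $z_t$ be the last state of a block, and let $i=k-t>k_0$. For $v_{i-1}$, exiting at $z_t$ has score $-\gamma D_{i-1}$, while going on has score at least
\[
-g-\gamma(p+d)=-\gamma(D-\epsilon)\ge-\gamma D_{i-1}.
\]
So we can let $\pi_i$ go on at $z_t$, and $v_i(z_t)\ge-\gamma D-d\ge-D$. For $j>i$, exiting has score $0$ for $v_{j-1}$; we let $\pi_j$ exit, and then $v_j(z_t)=0$.

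Consider now an inner state $z_{t-h}$, $h\ge1$, of the same block. For $j>i$, the policy $\pi_j$ runs from it through $z_{t-h+1},\dots,z_t,y_{i-1},\dots$ with zero rewards. Induction on $h$ shows that $v_j(z_{t-h})=0$ for $j>i+h$. For $j=i+h$, the states reached after two or more steps all have $v_{j-1}=0$, so only the event $N=1$ contributes. It follows that
\[
v_{i+h}(z_{t-h})=\big((1-\theta)\gamma\big)^hv_i(z_t)\ge-(1-\theta)\gamma D .
\]
If $z_{t-h-1}$ is the first state of the block, going on from it thus has score at least $-p$ for $v_{i+h}$. So we can let $\pi_{i+h+1}=\pi_{k-(t-h-1)}$ go on there, as required.

Started from $z_0$, the loop $\pi_{k,m}$ turns around the cycle forever, and pays $g$ at least once in every five steps. Its loss is at least
\[
\frac{\gamma^4g}{1-\gamma^5}\ge\frac{\gamma^4gH}{5}=\frac{\gamma^5}{5}(1+\gamma\theta H)L.\qedhere
\]
\end{proof}

The loop fails because it drops after one step a policy that was evaluated over $N$ steps. This suggests holding each policy for $N$ steps. The exception is $\pi_k$, which comes from a one-step greedy choice and whose evaluation we do not use.

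\begin{theorem}
\label{held}
For $1\le m\le k$, let $\sigma_{k,m}$ be the policy that repeats the block
\[
\pi_k~~\underbrace{\pi_{k-1}\cdots\pi_{k-1}}_{N_1\text{ times}}~~\underbrace{\pi_{k-2}\cdots\pi_{k-2}}_{N_2\text{ times}}~~\cdots~~\underbrace{\pi_{k-m+1}\cdots\pi_{k-m+1}}_{N_{m-1}\text{ times}},
\]
where the $N_i$ are independent copies of $N$, drawn afresh for each block. Then
\[
\|v_*-v_{\sigma_{k,m}}\|_\infty\le\frac{\gamma D_{k-1}}{1-\gamma\beta^{m-1}} .
\]
In particular, the asymptotic loss of $\sigma_{k,k}$ is at most $L$.
\end{theorem}

For Value Iteration, $\sigma_{k,m}=\pi_{k,m}$ and this is again the bound of \cite{scherrer12}. For $\lambda$-Policy Iteration, $\sigma_{k,m}$ plays $\pi_k$ once; after each later step of the block, it keeps its current policy with probability $\lambda$ and otherwise passes to the next one in the list. The limit $L=\gamma H(1+\lambda\gamma^2H)\epsilon$ is the bound of Theorem~\ref{last} multiplied by $1-\gamma+\lambda\gamma^2$, and it requires no change to the algorithm.

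\begin{proof}[Proof of Theorem~\ref{held}]
By independence of the holding times, $v_{\sigma_{k,m}}$ is the fixed point of
\[
U=T_{\pi_k}M_{\pi_{k-1}}\cdots M_{\pi_{k-m+1}}.
\]
This operator is monotone and satisfies $U(v+\kappa)=Uv+\gamma\beta^{m-1}\kappa$. By \eqref{norm}, $M_{\pi_j}v_{j-1}\ge v_j$ for all $j$. Using Lemma~\ref{values} at both ends, we get
\[
Uv_*\ge Uv_{k-m}\ge T_{\pi_k}v_{k-1}=Tv_{k-1}\ge v_*-\gamma D_{k-1}.
\]
Iterating this inequality gives the result.
\end{proof}

Except for Value Iteration, $L$ is still quadratic in $H$. One could hope to do better with another order, with mixtures, with switches that depend on the state, or by using the values as well as the policies. Our last result rules out all of these.

\begin{proposition}
\label{minimax}
For every law of $N$, every $\gamma$, every $\epsilon>0$ and every integer $K\ge1$, there exist $K$ deterministic five-state MDPs with the same states, actions and rewards, and an infinite run on each, with the following properties.
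\begin{enumerate}
\item[(a)] The values $v_j$, the policies $\pi_j$, the errors $\epsilon_j$, and the scores of all actions for all the $v_j$ are the same in the $K$ runs.
\item[(b)] In each MDP, a policy has loss at least $L$ if, in every state, it only takes actions that some $\pi_j$ takes there.
\item[(c)] Every policy, even randomized and history-dependent, has loss at least $(1-\frac1K)L$ in one of the $K$ MDPs.
\end{enumerate}
\end{proposition}

\begin{proof}
The states are $s_0,s_1,s,z,o$. Recall that $E=H\epsilon$.
\begin{itemize}
\item In $s_0$ and $s_1$, one can switch to the other of the two with reward $0$, or stay with reward $-\gamma E$.
\item In $s$, one can stay with reward $0$, or go to either $s_0$ or $s_1$ with reward $-\gamma E$.
\item The state $z$ is absorbing, with reward $-(1-\gamma)D$.
\item In $o$, there are actions $0,1,\dots,K$, all with reward $0$. In the $i$th MDP ($1\le i\le K$), action $i$ leads to $s$ and the others lead to $z$.
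\end{itemize}
Thus $v_*(z)=-D$, and $v_*=0$ elsewhere. Let $h_j=s_{j\bmod2}$, so that $h_{j+1}$ is the other state of the pair. We claim that
\[
v_j(h_j)=E-D,\qquad v_j(h_{j+1})=v_j(s)=v_j(z)=-D,\qquad v_j(o)=-\gamma D
\]
is a run, in which $\pi_{j+1}$ sends $s_0$, $s_1$ and $s$ to $h_j$ and takes action $0$ in $o$, and in which $\epsilon_{j+1}$ is $-\epsilon$ at $h_j$ and $s$, and $0$ elsewhere.

First, $\pi=\pi_{j+1}$ is greedy for $v_j$. At $h_j$, both actions have score $-\gamma D$. At $h_{j+1}$, switching has score $\gamma E-\gamma D$ and staying has score $-\gamma E-\gamma D$. At $s$, staying and going to $h_j$ have score $-\gamma D$, and the third action has a lower one. At $o$, all actions have score $-\gamma D$.

Next, $h_j$ is absorbing under $\pi$, and $(v_j-T_\pi v_j)(h_j)=E-(1-\gamma)D=\gamma F$. By \eqref{ident} and \eqref{rec}, on the three states $s_0,s_1,s$,
\[
M_\pi v_j=T_\pi v_j-c\gamma F=T_\pi v_j-(1-\gamma)D+\epsilon .
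\]
This equals $-D+\epsilon$ at $h_j$ and at $s$, and $\gamma E+\epsilon-D=E-D$ at $h_{j+1}$. At $z$ and $o$, $M_\pi v_j=v_j$. Adding $\epsilon_{j+1}$ gives $v_{j+1}$, which proves the claim.

None of the quantities above depends on $i$, whence (a). In the $i$th MDP, any action other than $i$ loses $\gamma D=L$ in state $o$. All the $\pi_j$ take action $0$ there, whence (b). For (c), a policy started in $o$ takes some action $i\in\{1,\dots,K\}$ with probability at most $\frac1K$, and so loses at least $(1-\frac1K)L$ in the $i$th MDP.
\end{proof}

By (a), a procedure that reads only the run and the rewards returns the same (possibly randomized) policy in the $K$ MDPs, however long the run is. As $K$ is arbitrary, no such procedure can guarantee a loss smaller than $L$, and $\sigma_{k,k}$ is asymptotically optimal, constant included. The schemes that Theorem~\ref{last} treats alike are thus very different. The extra factor $H$ of Value Iteration comes from the choice of the output, whereas that of a multi-step evaluation cannot be removed afterwards. For instance, at $\gamma=0.99$, going from one to two evaluation steps leaves the guarantee of the last policy at $9{,}900\,\epsilon$. It raises the best possible guarantee from $99\,\epsilon$ to about $4{,}975\,\epsilon$, and that of the loop $\pi_{k,k}$ from $99\,\epsilon$ to about $250{,}000\,\epsilon$.

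We close with the relation to earlier work. The loop $\pi_{k,m}$, its analysis for Value Iteration, and the idea of shifting the iterates by constants come from Scherrer~\cite{scherrer12}, who credits the finite-horizon analysis of Kakade~\cite{kakade}. Xi and Xie~\cite{xi} recently showed that, for fitted Q-iteration, the advantage of the reverse order over the last policy persists in sample complexity. For Policy Iteration and Modified Policy Iteration, Scherrer and Lesner~\cite{nips,lesner} obtain a loss linear in $H$ by altering the evaluation step so that it evaluates the periodic policy itself. Proposition~\ref{minimax} shows that some change to the algorithm is unavoidable, and Proposition~\ref{tight} shows what happens if their output is used without that change. Lemma~\ref{values} is a scalar form of the known recursions on the residual and the distance~\cite{thiery,lpi,ampi}. The chain in Proposition~\ref{tight}(a) is that of Bertsekas and Tsitsiklis~\cite[Example~6.4]{ndp}, with the errors of \cite{scherrer12}. Its tightness was known for Policy Iteration~\cite{ndp}, Value Iteration~\cite{nips} and Modified Policy Iteration~\cite{lesner}; part (a) extends it to every law of $N$. An MDP with stay and switch actions, similar to the pair $s_0,s_1$, is used in \cite{lpi} to show that $\lambda$-Policy Iteration is not a contraction. We are not aware of earlier results on the cubic loss of the loop, on the policy $\sigma_{k,m}$, or on the exact values \eqref{defL} when $N\ne1$.

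\begin{thebibliography}{9}

\bibitem{ndp}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\newblock {\em Neuro-Dynamic Programming}.
\newblock Athena Scientific, 1996.

\bibitem{kakade}
S.~M. Kakade.
\newblock {\em On the Sample Complexity of Reinforcement Learning}.
\newblock PhD thesis, University College London, 2003.

\bibitem{lesner}
B.~Lesner and B.~Scherrer.
\newblock Non-stationary approximate modified policy iteration.
\newblock In {\em ICML}, 2015. Earlier version: arXiv:1304.5610.

\bibitem{scherrer12}
B.~Scherrer.
\newblock On the use of non-stationary policies for infinite-horizon discounted {M}arkov decision processes.
\newblock arXiv:1203.5532, 2012.

\bibitem{lpi}
B.~Scherrer.
\newblock Performance bounds for $\lambda$ policy iteration and application to the game of {T}etris.
\newblock {\em Journal of Machine Learning Research}, 14, 2013. arXiv:0711.0694.

\bibitem{ampi}
B.~Scherrer, V.~Gabillon, M.~Ghavamzadeh, and M.~Geist.
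\newblock Approximate modified policy iteration.
\newblock In {\em ICML}, 2012. arXiv:1205.3054.

\bibitem{nips}
B.~Scherrer and B.~Lesner.
\newblock On the use of non-stationary policies for stationary infinite-horizon {M}arkov decision processes.
\newblock In {\em NIPS}, 2012. arXiv:1211.6898.

\bibitem{thiery}
C.~Thiery and B.~Scherrer.
\newblock Least-squares $\lambda$ policy iteration: bias-variance trade-off in control problems.
\newblock In {\em ICML}, 2010.

\bibitem{xi}
S.~Xi and T.~Xie.
\newblock Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation.
\newblock arXiv:2612.22753, 2026.

\end{thebibliography}

\end{document}
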